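# A Short Proof of the Robust Bias-Correction Theorem for the Sharp Regression Discontinuity Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sharp regression discontinuity design, robust confidence intervals are centered at a bias-corrected local polynomial estimator that depends on a main and a pilot bandwidth. Calonico, Cattaneo and Titiunik (2012) gave its conditional bias and variance, and showed that it is asymptotically normal when standardized by that variance, whatever the ratio of the bandwidths. We give a short, self-contained proof of their theorem. It computes no limiting variance and makes no use of the limit of the bandwidth ratio. The main step rests on the fact that the corrected weights sum to one on each side of the cutoff, which prevents the estimator and its correction from cancelling. The conditions are those of the original: random sampling, a compactly supported kernel, the same bandwidth rates, and, near the cutoff, smooth regression functions, bounded conditional fourth moments, and a density and conditional variance bounded away from zero. The bias expansion is stated with additive remainders, as is necessary when its coefficients vanish. The same argument gives a finite-sample bound on the error of the normal approximation.

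**Keywords:** regression discontinuity, local polynomials, bias correction, linear estimators, Berry–Esseen inequality.

**JEL:** C12, C14, C21.

## 1 Introduction

The regression discontinuity (RD) design identifies a treatment effect from the jump of a regression function at a known cutoff (Hahn, Todd and van der Klaauw (2001)). The jump is usually estimated by local polynomials with a bandwidth $h_n$. Calonico, Cattaneo and Titiunik (2012, henceforth CCT; published in extended form in 2014) proposed subtracting a bias estimate computed with a pilot bandwidth $b_n$, and standardizing by the variance of the whole corrected estimator. Their Theorem 1 justifies this procedure. It allows $h_n/b_n$ to vanish, diverge, converge or oscillate, and it allows one of the bandwidths to stay fixed.

This generality is what makes the theorem delicate. The corrected estimator is the difference of two correlated terms, either of which may dominate, and its variance has to be bounded from below in every case. CCT work with the probability limits of the design, bias and variance matrices, and describe the variance separately in three regimes for $h_n/b_n$ (their Lemma 1 and Remark 2).[^1]

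In this paper we obtain the lower bound directly. On each side of the cutoff the corrected weights sum to one, so the Cauchy–Schwarz inequality bounds their norm from below. That bound already dominates the term with the wider window, and the triangle inequality then handles the other term. A second short argument shows that the constant multiplying the bias estimate stays away from zero. The rest of the proof consists of Chebyshev's inequality, Taylor's theorem and the Berry–Esseen inequality. We prove all three parts of the theorem under CCT's assumptions and rate conditions. Two expressions in their text need to be interpreted, a fourth-moment condition and the remainders in the bias expansion. Remarks 1 and 2 give our readings and show that the most literal ones would make the statement false.

Several ingredients come from earlier work. Polynomial reproduction and upper bounds for local polynomial weights are textbook material (Fan and Gijbels (1996); Tsybakov (2009, Proposition 1.12 and Lemma 1.3)). The representation of the corrected estimator as one weighted sum appears in CCT (Remark 5) and Calonico, Cattaneo and Farrell (2018), and the moment identities of the corrected weights are recorded for the local linear case in *Regression Discontinuity in Time* (2026, Appendix D.2). Conditioning on the running variable and reducing normality to a condition on the largest weight follows Armstrong and Kolesár (2018) and Imbens and Wager (2019); see also Noack, Olma and Rothe (2026). Our identity for the bias constant is a form of the classical orthogonality of kernel polynomials (Chihara (1978, Chapter I, Section 7)). Among related treatments, Calonico, Cattaneo and Farrell (2018) obtain higher-order expansions when $h_n/b_n$ has a finite limit, and Kamat (2018) proves size control for a version of CCT's test under stronger assumptions. Cavaliere, Gonçalves, Nielsen and Zanelli (2026) rederive robust bias correction with a common bandwidth from the bootstrap, and Kramer and Kreiß (2023) give an accessible normality proof for the covariate-adjusted local linear estimator. Our contribution is the verification of the weight condition for all bandwidth ratios at once, by an argument that we have not seen applied to this estimator.

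Section 2 defines the estimator and explains the idea. Section 3 states the results, and Section 4 concludes. The Appendix contains the complete proofs.

[^1]: As we recall it, the proof in the supplement to the 2014 article also proceeds from limits of these matrices, and ends with the Lindeberg–Feller theorem. We have not rechecked the text of either supplement, and we use no result from them.

## 2 Setup, Motivation and Overview

### 2.1 Model and Estimator

Let $(Y_i(0),Y_i(1),X_i)$, $i=1,\dots,n$, be independent and identically distributed. The cutoff is zero, and the observed outcome is $Y_i=Y_i(1)$ if $X_i\ge0$ and $Y_i=Y_i(0)$ otherwise. Write $\mu(x)=\mathbb E[Y_i|X_i=x]$ and $\sigma^2(x)=\mathbb V[Y_i|X_i=x]$, both taken to be finite, and let $\mathcal X_n=(X_1,\dots,X_n)$. With $\mu_+(x)=\mathbb E[Y_i(1)|X_i=x]$ and $\mu_-(x)=\mathbb E[Y_i(0)|X_i=x]$, the parameter of interest is $\tau=\mu_+(0)-\mu_-(0)$.

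The index $s\in\{+,-\}$ denotes a side of the cutoff, with $I_+=\{i:X_i\ge0\}$ and $I_-=\{i:X_i<0\}$. Let $r_d(x)=(1,x,\dots,x^d)'$, and let $e_j$ be the unit vector that selects the coefficient of $x^j$. For a kernel $K$ and a bandwidth $t$, put $K_t(x)=K(x/t)/t$ and

$$
\hat\beta_{s,d}(t)=\arg\min_{\beta\in\mathbb R^{d+1}}\sum_{i\in I_s}\big(Y_i-r_d(X_i)'\beta\big)^2K_t(X_i),
$$

$$
\Gamma_{s,d}(t)=\frac1n\sum_{i\in I_s}K_t(X_i)\,r_d(X_i/t)\,r_d(X_i/t)',
$$

$$
\mathcal B_{s,d,j,k}(t)=e_j'\Gamma_{s,d}^{-1}(t)\,\frac1n\sum_{i\in I_s}K_t(X_i)\,r_d(X_i/t)\,(X_i/t)^k .
$$

Fix integers $p\ge0$ and $q\ge p+1$, and nonrandom bandwidths $h=h_n$ and $b=b_n$. Abbreviate $\mathcal B_s=\mathcal B_{s,p,0,p+1}(h)$. The bias-corrected estimator of CCT is

$$
\hat\tau^{bc}=\hat\mu^{bc}_+-\hat\mu^{bc}_-,\qquad
\hat\mu^{bc}_s=e_0'\hat\beta_{s,p}(h)-h^{p+1}\,\mathcal B_s\,e_{p+1}'\hat\beta_{s,q}(b).
$$

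It is well defined when the matrices $\Gamma_{s,p}(h)$ and $\Gamma_{s,q}(b)$ are invertible. Otherwise, it and the statistics derived from it may be given any value.

### 2.2 The Weights and Their Potential Cancellation

Fix a side and drop it from the notation. For $i$ on that side define

$$
u_i=\frac1nK_h(X_i)\,e_0'\Gamma_p^{-1}(h)\,r_p(X_i/h),\qquad
v_i=\frac1nK_b(X_i)\,e_{p+1}'\Gamma_q^{-1}(b)\,r_q(X_i/b),
$$

and set $u_i=v_i=0$ on the other side. The least squares formula gives $e_0'\hat\beta_p(h)=\sum_iu_iY_i$ and $e_{p+1}'\hat\beta_q(b)=b^{-(p+1)}\sum_iv_iY_i$. Therefore

$$
\hat\mu^{bc}=\sum_iw_iY_i,\qquad w=u-\lambda v,\qquad \lambda=(h/b)^{p+1}\mathcal B. \tag{1}
$$

By definition, $\sum_iu_i(X_i/h)^k=\mathcal B_{p,0,k}(h)$ and $\sum_iv_i(X_i/b)^k=\mathcal B_{q,p+1,k}(b)$ for every $k\ge0$. Since $\Gamma^{-1}\Gamma=I$, the low-order moments are

$$
\sum_iu_i(X_i/h)^k=\mathbf 1(k=0)\quad(k\le p),\qquad
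\sum_iv_i(X_i/b)^k=\mathbf 1(k=p+1)\quad(k\le q). \tag{2}
$$

The conditional standard deviation of $\hat\mu^{bc}$ has the order of the Euclidean norm $\|w\|$. For a normal approximation, both the bias and the largest weight must be small relative to $\|w\|$. Upper bounds on those two quantities are routine. The difficulty is that $\|w\|$ might itself be too small, either because $u$ and $\lambda v$ nearly cancel or because $\mathcal B$ is close to zero.

### 2.3 Our Approach

Both possibilities are excluded by (2). The weights $u$ sum to one and the weights $v$ sum to zero, so $\sum_iw_i=1$. A vector that sums to one and has at most $N$ nonzero entries has norm at least $N^{-1/2}$. With $N$ the number of observations in the wider window, this is enough to prevent cancellation.

To bound $\mathcal B$, we apply $u$ to the polynomial $zQ(z)$, where $Q$ is the polynomial factor in the definition of $u$. By (2), the result is a multiple of $\mathcal B$. It is also a sum of terms of one sign, because all the observations lie on one side of the cutoff.

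## 3 Robust Bias-Corrected RD Inference

### 3.1 Assumptions and Notation

**Assumption 1.** For some $\kappa_0>0$, the following hold on $(-\kappa_0,\kappa_0)$.

(a) $\mathbb E[Y_i^4|X_i=x]$ is bounded, and $X_i$ has a density $f$.

(b) $f$ is continuous and bounded away from zero.

(c) $\mu_+$ and $\mu_-$ have $S$ continuous derivatives.

(d) $\sigma^2$ is bounded away from zero.

**Assumption 2.** For some $\kappa>0$, the kernel $K$ is measurable, bounded and nonnegative, is positive on $(-\kappa,\kappa)$, and vanishes outside $[-\kappa,\kappa]$.

CCT also assume that $K$ is symmetric and continuous and that $\sigma^2$ has one-sided limits at zero. We do not need these conditions.

Let $m=\min\{h,b\}$ and $M=\max\{h,b\}$. We write $A\lesssim A'$, or $A=O(A')$, when $|A|\le CA'$ for a constant $C$ that depends on $p,q,K,\kappa_0$ and the distribution of the data, but not on $n,h,b$ or the sample. The notation $A\asymp A'$ means that $A\lesssim A'$ and $A'\lesssim A$.

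The bias coefficients are defined with $a_{s,k}=\mu_s^{(k)}(0)/k!$:

$$
\mathsf B=a_{+,p+2}\,\mathcal B_{+,p,0,p+2}(h)-a_{-,p+2}\,\mathcal B_{-,p,0,p+2}(h),
$$

$$
\mathsf B^{bc}=a_{+,q+1}\,\mathcal B_{+,q,p+1,q+1}(b)\,\mathcal B_+-a_{-,q+1}\,\mathcal B_{-,q,p+1,q+1}(b)\,\mathcal B_- .
$$

The variance components are

$$
\Psi_{s,d,d'}(t,t')=\frac1n\sum_{i\in I_s}K_t(X_i)K_{t'}(X_i)\,\sigma^2(X_i)\,r_d(X_i/t)\,r_{d'}(X_i/t')',
$$

$$
\mathcal V_{s,d,j}(t)=\frac{e_j'\Gamma_{s,d}^{-1}(t)\Psi_{s,d,d}(t,t)\Gamma_{s,d}^{-1}(t)e_j}{nt^{2j}},\qquad
\mathcal C_s=\frac{e_0'\Gamma_{s,p}^{-1}(h)\Psi_{s,p,q}(h,b)\Gamma_{s,q}^{-1}(b)e_{p+1}}{nb^{p+1}},
$$

$$
\mathsf V^{bc}=\sum_{s\in\{+,-\}}\Big[\mathcal V_{s,p,0}(h)+h^{2p+2}\,\mathcal V_{s,q,p+1}(b)\,\mathcal B_s^2-2h^{p+1}\,\mathcal C_s\,\mathcal B_s\Big].
$$

In CCT's notation, $\mathsf B$, $\mathsf B^{bc}$ and $\mathsf V^{bc}$ are $\mathsf B_{p,0,p+2}(h)$, $\mathsf B^{bc}_{p,0,q,p+1}(h,b)$ and $\mathsf V^{bc}_{p,0,q,p+1}(h,b)$. We have corrected one misprint: their covariance term for the left side carries $\mathcal B_+$ in place of $\mathcal B_-$.

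### 3.2 Distributional Approximation

The following lemma contains everything we need about the weights. Set

$$
L_n=\frac{h^{p+1}}{\sqrt{nm^{2p+3}}} .
$$

**Lemma 1.** Suppose that Assumptions 1–2 hold and $\kappa M<\kappa_0$. There is an event $\mathcal E_n$, determined by $\mathcal X_n$ and with $\mathbb P[\mathcal E_n^c]\lesssim 1/(nm)$, on which $\hat\tau^{bc}$ is well defined and the following hold on each side.

(i) $\|u\|\asymp(nh)^{-1/2}$, $\|v\|\asymp(nb)^{-1/2}$, $\max_i|u_i|\lesssim(nh)^{-1}$, $\max_i|v_i|\lesssim(nb)^{-1}$, and $\sum_i(|u_i|+|v_i|)\lesssim1$.

(ii) $|\mathcal B|\asymp1$.

(iii) $\|w\|\asymp L_n$ and $\max_i|w_i|\lesssim L_n/\sqrt{nm}$.

The next result is Theorem 1 of CCT, with an error bound added in part (D). We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** Suppose that Assumptions 1–2 hold with $S\ge q+1$ and $q\ge p+1$.

**(B)** If $M\to0$ and $nm\to\infty$, then

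$$
\mathbb E[\hat\tau^{bc}|\mathcal X_n]=\tau+h^{p+2}\big[\mathsf B+o_p(1)\big]-h^{p+1}b^{q-p}\big[\mathsf B^{bc}+o_p(1)\big].
$$

**(V)** If $nm\to\infty$, then with probability approaching one $\hat\tau^{bc}$ is well defined and $\mathbb V[\hat\tau^{bc}|\mathcal X_n]=\mathsf V^{bc}$.

**(D)** Let $T^{rbc}=(\hat\tau^{bc}-\tau)/\sqrt{\mathsf V^{bc}}$. If $\kappa M<\kappa_0$, then

$$
\sup_{z\in\mathbb R}\big|\mathbb P[T^{rbc}\le z]-\Phi(z)\big|\;\lesssim\;\frac1{\sqrt{nm}}+\sqrt{nm^{2p+3}}\,\max\{h,b^{q-p}\}.
$$

In particular, $T^{rbc}\to_d\mathcal N(0,1)$ if, in addition, $nm\to\infty$ and $nm^{2p+3}\max\{h^2,b^{2(q-p)}\}\to0$.

**Remark 1.** CCT write the terms in (B) as $\mathsf B\,[1+o_p(1)]$ and $\mathsf B^{bc}[1+o_p(1)]$. This is equivalent to our form when the two coefficients are bounded away from zero in probability. When they vanish, only the additive form is valid in general. For example, take $p=0$, $q=1$, $h=b$, $\mu_-=0$ and $\mu_+(x)=x^3$. Then $\mathsf B=\mathsf B^{bc}=0$, so the multiplicative form would assert that the bias is exactly zero. But $\hat\tau^{bc}$ is now the local linear estimator, and with $k_i=K(X_i/h)$ its conditional bias is

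$$
-\,\frac{\sum_{i,j\in I_+}k_ik_j\,X_iX_j(X_i+X_j)(X_i-X_j)^2}{\sum_{i,j\in I_+}k_ik_j\,(X_i-X_j)^2}<0 .
$$

**Remark 2.** CCT write the moment condition as $\mathbb E[Y_i^4|X_i]<\infty$ on the neighborhood. We read this as a uniform bound, because pointwise finiteness does not imply (D). Let $X_i$ be uniform on $[-1,1]$. Given $X_i=x\neq0$, let both potential outcomes equal $\pm x^{-2}$ with probability $x^4/2$ each, and zero otherwise. Then $\mu=0$, $\sigma^2=1$, and the fourth moment $x^{-4}$ is finite. With $p=0$, $q=1$ and $h=b=n^{-1/4}$ the rate conditions hold. However, the expected number of nonzero outcomes in the window is $O(nh^5)\to0$, so $T^{rbc}=0$ with probability approaching one.

**Remark 3.** Lemma 1(iii) gives $\mathsf V^{bc}\asymp h^{2p+2}/(nm^{2p+3})$ on $\mathcal E_n$. This single expression gives the order of the variance in all three regimes of CCT's Remark 2. It also covers oscillating ratios and a fixed bandwidth, with no separate argument.

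## 4 Final Remarks

We proved CCT's theorem on the bias, variance and distribution of the bias-corrected sharp RD estimator from finite-sample properties of its weights. The only requirements on the realized design are a bound on the number of observations in each window and a lower bound on one moment matrix per window and side. As in the original theorem, the bandwidths are nonrandom and the statistic uses the true conditional variance. CCT's separate results on standard-error estimation and bandwidth selection are not treated here.

## Appendix: Proofs

Apart from elementary facts, we use only the **Berry–Esseen inequality** (Petrov (1975, Chapter V, Theorem 3)): there is an absolute constant $C_0$ such that, for independent mean-zero variables $\xi_1,\dots,\xi_n$ whose variances sum to one,

$$
\sup_z\Big|\mathbb P\Big[\sum_i\xi_i\le z\Big]-\Phi(z)\Big|\le C_0\sum_i\mathbb E|\xi_i|^3 .
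$$

### A.1 Proof of Lemma 1

**The event $\mathcal E_n$.** For $t\in\{h,b\}$ and each side, let

$$
N(t)=\#\{i:|X_i|\le\kappa t\},\qquad
G_s(t)=\frac1n\sum_{i\in I_s}|X_i/t|\,K_t(X_i)\,r_q(X_i/t)\,r_q(X_i/t)'.
$$

Since $f$ is bounded near zero and probabilities are at most one, $\mathbb P[|X_i|\le x]\lesssim x$ for all $x>0$. Each entry of $G_s(t)$, and also $N(t)/(nt)$, is $(nt)^{-1}$ times a sum of $n$ independent bounded variables that vanish unless $|X_i|\le\kappa t$. Each therefore has mean $O(1)$ and variance $O(1/(nt))$. Moreover,

$$
\mathbb E[G_+(t)]=\int_0^\kappa zK(z)r_q(z)r_q(z)'f(tz)\,dz\;\succeq\;\inf_{|x|<\kappa_0}f(x)\int_0^\kappa zK(z)r_q(z)r_q(z)'\,dz .
$$

The right side is a fixed positive definite matrix, and the same argument applies to $G_-(t)$. By Chebyshev's inequality, outside an event of probability $O(1/(nm))$,

$$
N(t)\lesssim nt\quad\text{and}\quad \|\gamma\|^2\lesssim\gamma'G_s(t)\gamma\ \text{ for all }\gamma\in\mathbb R^{q+1},\qquad t\in\{h,b\},\ s\in\{+,-\}. \tag{3}
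$$

Let $\mathcal E_n$ be the event (3). We now work on $\mathcal E_n$ and fix a side.

**(i)** Because $|z|K(z)\le\kappa K(z)$, we have $\Gamma_q(t)\succeq G(t)/\kappa$. The entries of $\Gamma_q(t)$ are $O(N(t)/(nt))=O(1)$. Thus all eigenvalues of $\Gamma_q(t)$, and of its principal submatrix $\Gamma_p(t)$, are $\asymp1$. It follows that

$$
|u_i|\lesssim\frac{\mathbf 1(|X_i|\le\kappa h)}{nh},\qquad |v_i|\lesssim\frac{\mathbf 1(|X_i|\le\kappa b)}{nb}.
$$

Together with $N(t)\lesssim nt$, this gives all the upper bounds. For the lower bounds, (2) and Cauchy–Schwarz give

$$
1=\sum_iu_i\lesssim\sqrt{nh}\,\|u\|,\qquad 1=\sum_iv_i(X_i/b)^{p+1}\lesssim\sqrt{nb}\,\|v\|.
$$

**(ii)** Let $Z_i=X_i/h$. By (i), $|\mathcal B|=|\sum_iu_iZ_i^{p+1}|\lesssim1$. For the lower bound, put $\gamma=(\gamma_0,\dots,\gamma_p)'=\Gamma_p^{-1}(h)e_0$ and $Q(z)=\gamma'r_p(z)$. Then $\|\gamma\|\asymp1$, and $u_i=K_h(X_i)Q(Z_i)/n$ on the chosen side. The polynomial $zQ(z)$ has no constant term, so by (2) the weights $u$ annihilate all its terms except $\gamma_pz^{p+1}$. Hence

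$$
\gamma_p\,\mathcal B=\sum_iu_iZ_iQ(Z_i)=\frac1n\sum_{i\in I_s}Z_i\,K_h(X_i)\,Q(Z_i)^2 .
$$

The $Z_i$ in the last sum share one sign. Its absolute value is therefore $\gamma'G(h)\gamma$, with $\gamma$ padded by zeros. By (3), $\|\gamma\|^2\lesssim|\gamma_p\mathcal B|\le\|\gamma\|\,|\mathcal B|$, and so $1\lesssim|\mathcal B|$.

**(iii)** By (2), $\sum_iw_i=1$. Since $w$ has at most $N(M)\lesssim nM$ nonzero entries, Cauchy–Schwarz gives

$$
(nM)^{-1/2}\lesssim\|w\|.
$$

One of the vectors $u$ and $\lambda v$ has norm $O((nM)^{-1/2})$. If $M=h$, it is $u$. If $M=b$, it is $\lambda v$, because then $|\lambda|\lesssim1$. That vector thus has norm $O(\|w\|)$. Since $w=u-\lambda v$, the triangle inequality shows that the other one does too. Consequently, by (i) and (ii),

$$
\|w\|\asymp\|u\|+\|\lambda v\|\asymp\frac{h^{p+1}}{\sqrt{nh^{2p+3}}}+\frac{h^{p+1}}{\sqrt{nb^{2p+3}}}\asymp L_n .
$$

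Finally, again by (i),

$$
\max_i|w_i|\lesssim\frac{\|u\|}{\sqrt{nh}}+\frac{\|\lambda v\|}{\sqrt{nb}}\lesssim\frac{L_n}{\sqrt{nm}}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

**(B)** Assume for now only that $\kappa M<\kappa_0$, work on $\mathcal E_n$, and fix a side. For $k\in\{p+2,q+1\}$ we have $k\le S$, so on that side

$$
\mu(x)=\sum_{j\le k}a_jx^j+x^k\rho_k(x),
$$

where $\rho_k(x)\to0=\rho_k(0)$ as $x\to0$ by Taylor's theorem. Assumption 1(a) makes $\mu$ bounded on $(-\kappa_0,\kappa_0)$, so $\rho_k$ is bounded there as well. Let $\omega(t)$ be the supremum of $|\rho_{p+2}(x)|+|\rho_{q+1}(x)|$ over $|x|\le\kappa t$ on the chosen side. Then $\omega(t)\lesssim1$ for $\kappa t<\kappa_0$, and $\omega(t)\to0$ as $t\to0$. By (2) and Lemma 1(i),

$$
\sum_iu_i\mu(X_i)=a_0+a_{p+1}h^{p+1}\mathcal B+h^{p+2}\big[a_{p+2}\mathcal B_{p,0,p+2}(h)+O(\omega(h))\big],
$$

$$
\sum_iv_i\mu(X_i)=a_{p+1}b^{p+1}+b^{q+1}\big[a_{q+1}\mathcal B_{q,p+1,q+1}(b)+O(\omega(b))\big].
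$$

Subtract $\lambda$ times the second line from the first. The terms in $a_{p+1}$ cancel, and since $|\mathcal B|\lesssim1$,

$$
\begin{aligned}
\mathbb E[\hat\mu^{bc}|\mathcal X_n]-a_0={}&h^{p+2}\big[a_{p+2}\mathcal B_{p,0,p+2}(h)+O(\omega(h))\big]\\
&-h^{p+1}b^{q-p}\big[a_{q+1}\mathcal B_{q,p+1,q+1}(b)\,\mathcal B+O(\omega(b))\big].
\end{aligned}\tag{4}
$$

Under the conditions of (B), $\kappa M<\kappa_0$ eventually, $\mathbb P[\mathcal E_n]\to1$, and $\omega(h)+\omega(b)\to0$. Taking the difference of (4) between the two sides proves (B).

**(V)** On each side, the number of observations with $0<|X_i|<\min\{\kappa m,\kappa_0\}$ is binomial with mean tending to infinity. It therefore exceeds $q$ with probability approaching one. These points are almost surely distinct and have positive kernel weight at both bandwidths. No nonzero polynomial of degree at most $q$ vanishes at all of them, so the matrices $\Gamma_{s,p}(h)$ and $\Gamma_{s,q}(b)$ are invertible.

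Given $\mathcal X_n$, the outcomes are independent and the two sides use disjoint observations. Hence (1) gives

$$
\mathbb V[\hat\tau^{bc}|\mathcal X_n]=\sum_s\sum_i(u_{s,i}-\lambda_sv_{s,i})^2\sigma^2(X_i). \tag{5}
$$

By the definitions in Section 3.1,

$$
\sum_iu_{s,i}^2\sigma^2(X_i)=\mathcal V_{s,p,0}(h),\qquad
\sum_iv_{s,i}^2\sigma^2(X_i)=b^{2p+2}\mathcal V_{s,q,p+1}(b),\qquad
\sum_iu_{s,i}v_{s,i}\sigma^2(X_i)=b^{p+1}\mathcal C_s .
$$

Expanding the square in (5) yields $\mathsf V^{bc}$. This identity holds whenever the estimator is well defined.

**(D)** Condition on a design in $\mathcal E_n$. Only observations with $|X_i|<\kappa_0$ have nonzero weight. For these, Assumption 1(a,d) gives $\sigma^2(X_i)\asymp1$ and $\mathbb E[|Y_i-\mu(X_i)|^3\,|\,X_i]\lesssim1$. By (5) and Lemma 1(iii), $\mathsf V^{bc}\asymp L_n^2$. Write $T^{rbc}=\sum_i\xi_i+\delta_n$, where

$$
\xi_i=\frac{(w_{+,i}-w_{-,i})\,(Y_i-\mu(X_i))}{\sqrt{\mathsf V^{bc}}},\qquad
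\delta_n=\frac{\mathbb E[\hat\tau^{bc}|\mathcal X_n]-\tau}{\sqrt{\mathsf V^{bc}}}.
$$

The $\xi_i$ are conditionally independent, with mean zero and variances summing to one. By Lemma 1(iii),

$$
\sum_i\mathbb E\big[|\xi_i|^3\,\big|\,\mathcal X_n\big]\lesssim\sum_s\frac{\max_i|w_{s,i}|\;\|w_s\|^2}{L_n^3}\lesssim\frac1{\sqrt{nm}} .
$$

Both brackets in (4) are $O(1)$, by Lemma 1(i) and the bound on $\omega$. Hence

$$
|\delta_n|\lesssim\frac{h^{p+1}\max\{h,b^{q-p}\}}{L_n}=\sqrt{nm^{2p+3}}\,\max\{h,b^{q-p}\}.
$$

The Berry–Esseen inequality and $|\Phi(z-\delta_n)-\Phi(z)|\le|\delta_n|$ now give the bound in (D) for $\mathbb P[T^{rbc}\le z\,|\,\mathcal X_n]$ on $\mathcal E_n$. Taking expectations adds at most $\mathbb P[\mathcal E_n^c]\lesssim\min\{1,1/(nm)\}\le(nm)^{-1/2}$. $\blacksquare$
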